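# The Trade-off Between Coordination and Redundancy in Almost Lossless Parallel Context Tree Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel compressor cuts a length-$N$ input into $B$ blocks and gives each block to its own unit. Isolated units pay $B$ times for the unknown parameters. Units that pool their statistics pay once, but each exchanges about as many bits as the model has states. We determine the trade-off between these extremes for binary context trees of depth at most $D$, with $K=2^D$.

Each unit may exchange $c$ bits with a coordinator. Compression is randomized and may fail on each input with probability $\epsilon\in[1/N,1/4]$, and the blocks are decoded jointly. Suppose $\log^2N\le K\lesssim N/(B\log^2N)$ and $c\gtrsim\log N$. Up to factors polylogarithmic in $N$, the least worst case redundancy is $K+BK/\sqrt c$ for $c$ below $K^{2/3}$, $K+K\sqrt{B/c}$ for $c$ between $K^{2/3}$ and $K$, and $K$ for larger $c$. Approaching Rissanen's bound therefore takes about $\min\{B^2,\,K^{2/3}+B,\,K\}$ bits per unit.

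The upper bounds use one round of communication and an exhaustive search decoder. The lower bounds allow arbitrary interaction and computation. If no failure is allowed, $c\le K$ forces redundancy at least $BK/2$.

## I. Introduction

### A. Motivation

Compressing $B$ blocks in isolation multiplies the cost of learning the source by roughly $B$. Krishnan and Baron [1] avoid this loss with their parallel two-pass minimum description length (PTP-MDL) algorithm. Every *parallel unit* (PU) sends all its symbol counts to a *coordinating unit* (CU), which returns a model fitted to the whole input. With $K$ contexts, each link carries $O(K\log N)$ bits. Their algorithm permits $K$ as large as the block length, so this traffic can be as large as the data.

How much of this coordination is necessary? One might expect that a unit must learn a parameter to benefit from it, so that a bit of communication saves at most a bit of output. This is essentially true for error-free codes. It is false by polynomial factors once a failure probability of $1/N$ is allowed.

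### B. Related work

Franaszek et al. [2] build a dictionary cooperatively, and Willems [3] periodically synchronizes parallel copies of context tree weighting (CTW) [4]. Like [1], these works analyze particular ways of sharing information.

The closest converse work is by Beirami and Fekri [5]. They study the expected redundancy for two sources with a common unknown parameter, when the encoders share either everything or nothing. They show that a joint decoder helps uncoordinated encoders only if errors are allowed. We are not aware of earlier bounds for intermediate amounts of communication.

Our codes use the random binning of Slepian and Wolf [6], with a relay that rehashes what it receives, as in random network coding [7]. Bauwens and Zimand [8] give very general binning theorems for individual strings, in which the encoders are told their output lengths. Here the main difficulty is finding those lengths. For this we adapt multilevel Monte Carlo estimation [9], [10].

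Our converse uses the interactive data processing inequality of Hadar et al. [11], which builds on [12], together with their device of reducing a nonzero correlation to zero. Related lower bounds for distributed estimation appear in [13].

### C. Contributions

Let $\rho_\epsilon(c)$ be the least worst case redundancy with $c$ bits per link and failure probability $\epsilon$. Assume that $1/N\le\epsilon\le1/4$, that $\log^2N\le K\le N/(CB\log^2N)$, and that $c\ge C\log N$, where $C$ is a large constant. Our contributions are the following.

(*i*) Up to factors polylogarithmic in $N$, both in the values and in the two breakpoints,

$$
\rho_\epsilon(c)\approx
\begin{cases}
K+BK/\sqrt c, & c<K^{2/3},\\
K+K\sqrt{B/c}, & K^{2/3}<c<K,\\
K, & c>K.
\end{cases}
$$

(*ii*) For polynomially related $K$, $B$ and $N$, we find the exact exponent of the communication needed to attain redundancy $(1+o(1))\frac K2\log\frac NK$. It is the exponent of $\min\{B^2,K^{2/3}+B,K\}$. For $B\le K^{1/3}$, this quantity does not grow with the size of the model.

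(*iii*) The algorithm has two passes and adapts to the best tree of depth at most $D$. The CU returns a single integer to each PU.

(*iv*) Error-free codes admit no such savings.

The exponent $2/3$ has a simple origin. With $c$ bits, a unit can learn its ideal coding length to within about $K/\sqrt c$. If this uncertainty exceeds $c$, the unit must pad its own output. Otherwise the padding fits on the link, and the CU can pool it with that of the other units.

These results concern limits on communication. Unlike that of PTP-MDL, our decoder takes exponential time and does not provide random access.

Section II sets up the problem, Section III gives the algorithm, Section IV proves the lower bounds, and Section V lists open questions.

## II. Data Compression Preliminaries

Logarithms are to base 2, and $\lambda\triangleq\log N$. The letter $C$ denotes absolute constants that may change from line to line. We take $N$ larger than an absolute constant.

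### A. Tree sources

The binary input $x$ consists of blocks $x(1),\ldots,x(B)$ of length $n=N/B$. The *states* are the $K=2^D$ strings of length $D$. Throughout, $\lambda^2\le K\le n$. As in [1], $n_s^\alpha(b)$ counts the occurrences of symbol $\alpha$ after state $s$ inside block $b$. Sums over $b$ are written $n_s^\alpha$, and $n_s=n_s^0+n_s^1$.

For $\theta\in[0,1]^K$, the source $P_\theta$ generates the blocks independently. The first $D$ symbols of a block are uniform. Each later symbol is 1 with probability $\theta_s$, where $s$ consists of the preceding $D$ symbols. A context tree $\mathcal S$ of depth at most $D$ restricts $\theta$ to be constant on the states below each leaf of $\mathcal S$.

### B. Universal data compression

Let $L_{\mathcal S}(x)$ be the minimum of $-\log P_\theta(x)$ over the parameters allowed by $\mathcal S$. Define

$$
L(x)\triangleq\min_{\mathcal S}L_{\mathcal S}(x),\qquad
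L^*(x)\triangleq\min_{\mathcal S}\Big\{L_{\mathcal S}(x)+\frac{|\mathcal S|}2\log\frac N{|\mathcal S|}+3|\mathcal S|\Big\}.
$$

Thus $L(x)=-\log\max_\theta P_\theta(x)\le N$. Also $L^*(x)\le L(x)+R+3K$, where

$$R\triangleq\frac K2\log\frac NK$$

is the leading term of Rissanen's bound [14].

The CTW prior makes each node of depth less than $D$ that it reaches a leaf with probability $1/2$. It draws the leaf parameters independently from Jeffreys' prior $J$, whose density is $1/(\pi\sqrt{\theta(1-\theta)})$. The mixture of the $P_\theta$ under this prior gives $x$ probability at least $2^{-L^*(x)}$. This is the bound of [4], applied to the pooled counts.

### C. Coordinated parallel compression

PU $b$ sees only $x(b)$, and the CU has no input. All units and the decoder share random coins.

In a *$c$-bit protocol*, the conversation between the CU and PU $b$ follows a binary protocol tree of depth at most $c$. A PU sees only its own link. The CU may interleave the conversations and use everything it has received. Finally the CU writes a string $f_0$, and PU $b$ writes a string $f_b$. The decoder receives the concatenation $f_0f_1\cdots f_B$. We write $\ell_b=|f_b|$ and $\ell=\sum_{b=0}^B\ell_b$.

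A run *succeeds with redundancy $\rho$* if the decoder outputs $x$ and $\ell\le L(x)+\rho$. We define $\rho_\epsilon(c)$ as the infimum of $\rho$ for which some $c$-bit protocol succeeds on **every** input with probability at least $1-\epsilon$.

## III. Parallel Two-Pass Hashing Algorithm

### A. Overview

**Encoder:** We fix a serial universal code as a reference. In Pass I, the PUs report their counts at a few random states. The CU estimates how many bits the reference code would spend on each block and on the whole input. In Pass II, each PU writes a hash of its block, of a length chosen by the CU. When the links permit, the PUs also send further hash bits to the CU, which writes one hash of all of them.

**Decoder:** The decoder searches for an input that produces the given file and for which the chosen lengths are adequate.

### B. Reference source description

Draw $\theta$ from the CTW prior. Independently for each pair $(b,s)$, with probability $N^{-2}$, replace $\theta_s$ in block $b$ by a fresh uniform parameter. Then generate the blocks, and let $Q$ be the resulting law of $x$. Since $BK\le N$, there is no replacement with probability at least $1/2$. Hence the *block costs*

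$$q_b(x)\triangleq-\log Q\big(x(b)\mid x(1),\ldots,x(b-1)\big)$$

satisfy

$$\sum_bq_b(x)\le L^*(x)+1.\tag{1}$$

The replacements limit the influence of any one pair $(b,s)$. For a scalar $\vartheta\in[0,1]$, put

$$
p_{b,s}(\vartheta)=\vartheta^{n_s^1(b)}(1-\vartheta)^{n_s^0(b)},\qquad
\phi_{b,s}(\vartheta)=\log\frac{\max p_{b,s}}{(1-N^{-2})p_{b,s}(\vartheta)+N^{-2}\int_0^1p_{b,s}}.
$$

The beta integral gives $\int_0^1p_{b,s}\ge\max p_{b,s}/(n+1)$, so

$$0\le\phi_{b,s}\le4\lambda.\tag{2}$$

For a node $w$ of the full depth-$D$ tree and a set $v$ of blocks, define

$$
F_{w,v}=\sum_{b\in v}\ \sum_{s\text{ below }w}\phi_{b,s},\qquad
\Phi_w(v)=-\log\int2^{-F_{w,v}}\,dJ.
$$

Markov's inequality for polynomials gives $|p_{b,s}'|\le2n^2\max p_{b,s}$, so $F_{w,v}$ is $CN^6$-Lipschitz. The density of $J$ is at least $2/\pi$. Therefore, if $\mathcal G$ is the grid of spacing $N^{-7}$ in $[0,1]$,

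$$\Big|\Phi_w(v)-\min_{\mathcal G}F_{w,v}\Big|\le C\lambda.\tag{3}$$

Let $\Psi_s=\Phi_s$ at depth $D$. At internal nodes, define

$$
2^{-\Psi_w}=\tfrac12\,2^{-\Phi_w}+\tfrac12\,2^{-\Psi_{0w}-\Psi_{1w}},\qquad
g_w=\Psi_w-\Psi_{0w}-\Psi_{1w}.
$$

Clearly $g_w\le1$. Since $F_{w,v}=F_{0w,v}+F_{1w,v}$, (3) gives

$$\Phi_w\ge\Phi_{0w}+\Phi_{1w}-C\lambda\ge\Psi_{0w}+\Psi_{1w}-C\lambda-2.$$

Consequently

$$|g_w(v)|\le C\lambda.\tag{4}$$

Write $[b]=\{1,\ldots,b\}$ and $G(v)=\sum_wg_w(v)$, where the sum is over internal nodes. Let $a_b=D-\sum_s\log\max p_{b,s}$, which PU $b$ can compute by itself. The recursion for $\Psi$ averages over the CTW prior, so

$$-\log Q\big(x(1),\ldots,x(b)\big)=\sum_{i\le b}a_i+\sum_s\Phi_s([b])+G([b]).\tag{5}$$

### C. Pass I

Each PU sends $a_b$ to precision $1/N$. A PU *reports* a state by sending its two counts for that state. Each of these messages takes $O(\lambda)$ bits. All samples below are drawn with replacement, using the shared coins.

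**Estimating the block costs:** For the individual costs, it suffices that all PUs report the same sample.

**Lemma 1.** Let $1\le k\le K$. With at most $3k$ reports per PU, the CU can estimate every $q_b$, and also $G([B])$, to within $CK\lambda^{3/2}/\sqrt k$, except with probability $N^{-2}$.

*Proof.* By (5),

$$q_b=a_b+\sum_s\big(\Phi_s([b])-\Phi_s([b-1])\big)+G([b])-G([b-1]).$$

By (2), each term of the sum over $s$ lies in $[0,4\lambda]$. The CU can compute it if all PUs report $s$. By Hoeffding's inequality, a sample of $k$ states estimates the sum to the required accuracy, except with probability $N^{-6}$.

To estimate $G$, consider the $K/2^j$ nodes at height $j\ge1$. If $3^j\le k$, sample $\lfloor k/3^j\rfloor$ of them, and let all PUs report all states below the sampled nodes. This takes at most $\sum_jk(2/3)^j\le2k$ reports. By (4) and Hoeffding's inequality, the error at height $j$ for a given set $[b]$ is at most $CK\lambda^{3/2}(\sqrt3/2)^j/\sqrt k$, except with probability $N^{-6}$.

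The heights with $3^j>k$ contain at most $2K/\sqrt k$ nodes, and we estimate their contribution by zero. Summing over $j$ and taking a union bound completes the proof. ∎

**Estimating the total cost:** Adding these estimates could multiply the error by $B$. A hierarchy of samples reduces this factor to about $\sqrt B$.

**Lemma 2.** Let $k\ge1$. With $O(k\lambda)$ reports per PU, the CU can estimate $\sum_s\Phi_s([B])$ to within $CK\lambda^{5/2}\sqrt{B/k}$, except with probability $N^{-2}$.

*Proof.* Place the blocks in uniformly random order at the leaves of a balanced binary tree. Identify each vertex $v$ with its set of blocks. Put $\Delta_{v,s}=\Phi_s(v)$ at a leaf, and

$$\Delta_{v,s}=\Phi_s(v)-\Phi_s(v')-\Phi_s(v'')$$

at a vertex with children $v',v''$. Then $\Phi_s([B])=\sum_v\Delta_{v,s}$.

Given the set $v$, each child is a uniformly random subset of prescribed size. Use (2), Hoeffding's inequality for sampling without replacement, and a union bound. Except with probability $N^{-3}$,

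$$\Big|F_{s,v'}(\vartheta)-\frac{|v'|}{|v|}F_{s,v}(\vartheta)\Big|\le C\lambda^{3/2}\sqrt{|v|}$$

for all $s$, all $\vartheta\in\mathcal G$, and every child $v'$ of every $v$. Minimize over $\vartheta$, add the bounds for the two children, and apply (3). This gives

$$|\Delta_{v,s}|\le C\lambda^{3/2}\sqrt{|v|}.\tag{6}$$

At leaves, (6) follows from (2).

Each vertex $v$ now samples its own $k$ states, and the PUs in $v$ report them. The CU adds $(K/k)\Delta_{v,s}$ over all vertices and their samples. Given the ordering, this estimate is unbiased and its terms are independent. By (6), the squares of their ranges sum to at most

$$\frac{CK^2\lambda^3}{k}\sum_v|v|\le\frac{CK^2\lambda^4B}{k}.$$

Hoeffding's inequality completes the proof. ∎

### D. Pass II

Let $h_0,\ldots,h_B$ be independent random functions whose values are infinite uniform bit strings. They are independent of the sampling coins. Fix an integer $t\ge0$.

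PU $b$ sends the first $t$ bits of $h_b(x(b))$, called its *reserve*, together with its reports. The CU chooses $\ell_0,\ldots,\ell_B$ without looking at the reserves, and sends $\ell_b$ to PU $b$. The string $f_b$ consists of the next $\ell_b$ bits of $h_b(x(b))$. The string $f_0$ consists of the first $\ell_0$ bits of $h_0$ applied to the list of all reserves.

### E. Decoder

Once the sampling coins are fixed, the lengths are functions of the input. Call an input *covered* if

$$\ell_b+t\ge q_b+4\lambda\quad\text{for all }b\ge1,\tag{7}$$

and, when $t>0$, also

$$
\ell\ge\sum_bq_b+4\lambda,\qquad
\ell_b\le\max\{0,q_b-\lambda\}\quad\text{for all }b\ge1.\tag{8}
$$

The decoder simulates the encoder on all covered inputs and outputs one that produces the given file.

**Lemma 3.** Fix the sampling coins. A covered input is decoded correctly except with probability $N^{-2}$.

*Proof.* Let $x$ be covered, and condition on all hash values used for $x$. Consider a covered $x'\ne x$, and let $A$ be the set of blocks where it differs from $x$. All lengths and costs below are those of $x'$. The values $h_b(x'(b))$, $b\in A$, are independent and uniform.

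By (7), the probability that $x'$ has the same reserves and the same file as $x$ is at most

$$\prod_{b\in A}2^{-t-\ell_b}\le N^{-4|A|}\prod_{b\in A}2^{-q_b(x')}.$$

Each $2^{-q_b}$ is a conditional probability of a block given its predecessors. Summing from the last block to the first shows that a fixed $A$ contributes at most $N^{-4|A|}$. The total over nonempty $A$ is at most $(1+N^{-4})^B-1\le2N^{-3}$.

If the reserves differ, then $t>0$ and $h_0$ is evaluated at a new argument. By (8), the probability of different reserves and the same file is at most

$$
\begin{aligned}
2^{-\ell_0-\sum_{b\in A}\ell_b}
&\le N^{-4}\prod_{b\in A}2^{-q_b}\prod_{b\notin A}2^{\ell_b-q_b}\\
&\le N^{-4}\prod_{b=1}^B\Big(2^{-q_b(x')}+N^{-1}1_{\{x'(b)=x(b)\}}\Big).
\end{aligned}
$$

The sum over all $x'$ is at most $N^{-4}(1+1/N)^B\le eN^{-4}$. ∎

Combining the three lemmas gives the following result.

**Theorem 1.** Let $\lambda^2\le K\le n$. In each case below, there is a $c$-bit protocol with one message in each direction on each link such that, for every $x$, with probability at least $1-1/N$, decoding is correct and $\ell\le L^*(x)+C\lambda+r$.

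1. If $c\ge C\lambda$, then $r=C\lambda^2BK/\sqrt c$.
2. If $c\ge C\lambda^{4/3}K^{2/3}$, then $r=C\lambda^{7/2}K\sqrt{B/c}$.
3. If $c\ge C\lambda K$, then $r=0$.

In particular, $\rho_{1/N}(c)\le R+CK+r$.

*Proof.* In cases 1 and 2 we may assume that case 3 does not apply. Use Lemma 1 with $k$ a small constant multiple of $c/\lambda$. This gives estimates $e_b$ with $|e_b-q_b|\le u$, where $u=CK\lambda^2/\sqrt c\ge\lambda$.

In case 1, take $t=\ell_0=0$ and $\ell_b=\max\{0,\lceil e_b+u+4\lambda\rceil\}$. If the estimates are accurate, the input is covered and $\ell\le\sum_bq_b+CBu$.

In case 2, also use Lemma 2, with $k$ a small constant multiple of $c/\lambda^2$. By (5), the CU obtains $E$ with

$$\Big|E-\sum_bq_b\Big|\le U,\qquad U=C\lambda^{7/2}K\sqrt{B/c}.$$

Take

$$t=\lceil2u+5\lambda+1\rceil,\qquad \ell_b=\max\{0,\lfloor e_b-u-\lambda\rfloor\},$$

$$\ell_0=\max\Big\{0,\ \lceil E+U+4\lambda\rceil-\sum_{b\ge1}\ell_b\Big\}.$$

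The hypothesis on $c$ gives $t\le c/2$, so the reserves fit on the links. If the estimates are accurate, (7) and (8) hold and $\ell\le\sum_bq_b+2U+4\lambda+1$.

In case 3, report all states and use the same rule with $u=U=1$.

In each case, (1) and Lemma 3 finish the proof. ∎

## IV. Converse Results

Throughout this section,

$$\lambda^2\le K\le\frac n{C_0\lambda^2},\tag{9}$$

where $C_0$ is a sufficiently large absolute constant. It is chosen after a small absolute constant $\eta$, which is fixed in Section IV-B. Put $n'=n-D$.

### A. Counting bounds

Consider a protocol that succeeds with redundancy $\rho$ with probability at least $3/4$ on every input. All our lower bounds are at most $N$, so we may assume $\rho\le N$. Successful runs then have $\ell\le2N$.

Fix the coins. Distinct successful inputs have distinct files, so

$$\sum_{x\text{ successful}}2^{-\ell}\le2N+1.\tag{10}$$

Now also fix all blocks except $x(b)$. The transcript of link $b$ and the string $f_b$ determine the file, so

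$$\sum_{x(b):\ x\text{ successful}}2^{-\ell_b}\le2^c(2N+1).\tag{11}$$

Call a block *balanced* if every state generates between $(1-\eta/2)n'/K$ and $(1+\eta/2)n'/K$ of its symbols.

**Lemma 4.** If $|2\theta_s-1|\le\eta/(8D)$ for all $s$, a block drawn from $P_\theta$ is balanced except with probability $N^{-9}$.

*Proof.* Given all earlier symbols, a window of $D$ symbols equals $s$ with probability between $(1-\eta/4)/K$ and $(1+\eta/4)/K$. Divide the windows into $D$ classes by their positions modulo $D$. Windows in one class are disjoint, so the occurrences of $s$ in a class are stochastically bounded above and below by binomial variables. By (9), their means are at least $C_0\lambda/8$. Apply Chernoff's bound and a union bound over states and classes. ∎

The next proposition uses standard arguments. Part 1 is a nonasymptotic form of Rissanen's bound, and part 2 extends the error-free argument of [5].

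**Proposition 1.** Assume (9).

1. For every $c$, $\rho_{1/4}(c)\ge R-K\log D-CK\ge K$.
2. If a protocol with $c\le K$ always decodes correctly, then some input has expected file length at least $L(x)+BK/2$.

*Proof.* Consider $B'\in\{1,B\}$ blocks. Let $\Theta$ be the grid of spacing $d=\sqrt{K/(B'n)}$, centered at $(1/2,\ldots,1/2)$, in the cube of Lemma 4. Then $|\Theta|\ge(\eta/(16Dd))^K$.

Let $\mathcal T_\theta$ be the set of inputs whose blocks are balanced and that satisfy $\sum_s(n_s^1-\theta_sn_s)^2\le B'n$. Each $n_s^1-\theta_sn_s$ is a martingale sum, so the sum of squares has mean at most $B'n/4$. Hence $P_\theta(\mathcal T_\theta)\ge1/2$.

On $\mathcal T_\theta$, the vector $(n_s^1/n_s)_s$ is within Euclidean distance $4d\sqrt K$ of $\theta$. A ball of this radius contains at most $2^{CK}$ grid points, so each input lies in at most $2^{CK}$ of the sets $\mathcal T_\theta$.

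For part 1, take $B'=B$. Averaging (10) over the coins gives

$$2^\rho(2N+1)\ge\tfrac34\sum_x2^{-L(x)}\ge\tfrac38\,2^{-CK}|\Theta|.$$

This is the first inequality. The second follows from $N/(KD^2)\ge C_0$.

For part 2, take $B'=1$ and draw $\theta$ uniformly from $\Theta$. The event $x(b)\in\mathcal T_\theta$ has probability at least $1/2$ under the joint law, and at most $2^{CK}/|\Theta|$ under the product of the marginals. Thus

$$I(\theta;x(b))\ge\tfrac12(\log|\Theta|-CK)-1\ge2K.$$

Given the coins, the transcript of link $b$ and $f_b$ determine $x(b)$. Indeed, if two blocks could produce the same pair, substituting one for the other would leave the file unchanged. Hence $H(x(b))\le c+\mathbb E\ell_b+\log(e(\mathbb E\ell_b+1))$, which implies $\mathbb E\ell_b\ge H(x(b))-c-2\lambda$. Since $\mathbb EL(x)\le\sum_bH(x(b)\mid\theta)$, we obtain $\mathbb E[\ell-L(x)]\ge B(2K-c-2\lambda)\ge BK/2$. ∎

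### B. Hard inputs

We construct blocks that fit the source unusually well, but whose distribution is unchanged for a unit that does not know the source.

Write symbols as $\pm1$. Let $m$ be the largest odd integer at most $(1-\eta/2)n'/K$. Let $M=\lceil(1+\eta/2)n'/K\rceil$ and $\gamma=M^{-1/2}$. By (9),

$$m\ge M/2,\qquad KM\ge n/2,\qquad n'-Km\le\eta n,\qquad\gamma\le\eta/(8D).$$

Draw $\sigma$ uniformly from $\{\pm1\}^K$. Let $P_\sigma$ be the source in which symbols generated by $s$ have mean $\gamma\sigma_s$. Given $\sigma$, all blocks below are independent.

**Regular blocks:** A regular block has law $P_\sigma$. We generate it by giving each state a stack of independent symbols of mean $\gamma\sigma_s$, and reading the next symbol of that stack at each visit. Let $p_{\sigma_s}$ denote the law of the first $M$ entries $z$ of the stack.

**Sharpened blocks:** Put

$$\mu(z)=\min\{p_+(z),p_-(z)\},\qquad S_j(z)=z_1+\cdots+z_j,\qquad y(z)=\operatorname{sign}S_m(z).$$

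For $0<\delta\le1/2$, a sharpened block is generated in the same way, except that the first $M$ entries of stack $s$ have law

$$p_{\sigma_s}(z)+\delta\sigma_s\,y(z)\mu(z).\tag{12}$$

This is a probability law, because $\mu$ is even and $y$ is odd. It has three useful properties.

First, its $\chi^2$-divergence from $p_{\sigma_s}$ is at most $\delta^2$.

Second, averaging over $\sigma_s$ cancels the perturbation. Whether a block is balanced depends only on its initial state and the first $M$ entries of the stacks. So Lemma 4 also holds for a sharpened block, on average over $\sigma$.

Third, for an absolute constant $\kappa\in(0,1)$,

$$\sum_z\mu(z)|S_m(z)|\ge\kappa\sqrt M.\tag{13}$$

To see this, note that $\mu(z)=2^{-M}(1-\gamma^2)^{M/2}e^{-|S_M|\operatorname{artanh}\gamma}$. For uniform $z$, the Paley–Zygmund inequality gives $\Pr(S_m^2\ge m/2)\ge1/12$, while $\Pr(|S_M|>5\sqrt M)\le1/25$. These bounds and $m\ge M/2$ give (13). We now fix $\eta=\kappa^2/128$.

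For either kind of block, write

$$-\log P_\sigma(x(b))=H_0-\xi_b,$$

where $H_0$ is the entropy of a regular block given $\sigma$. If $s_i$ is the state that generates $x_i(b)$, then

$$\xi_b=(\log e)(\operatorname{artanh}\gamma)\,V_b,\qquad V_b=\sum_{i>D}\big(\sigma_{s_i}x_i(b)-\gamma\big).$$

For regular blocks the summands are independent and centered, so the $\xi_b$ are independent, with

$$\mathbb E\xi_b=0,\qquad\mathbb E\xi_b^2\le4\gamma^2n\le8K.\tag{14}$$

**Lemma 5.** If $B'\le B$ and $\delta^2KB'$ exceeds a sufficiently large absolute constant, then $B'$ sharpened blocks satisfy $\sum_b\xi_b\ge\kappa\delta KB'/2$ with probability at least $0.99$.

*Proof.* Put $T=\kappa\delta KB'\sqrt M$, and condition on $\sigma$.

Let $V'$ be the sum of $\sigma_sS_m(z)-\gamma m$ over all $KB'$ stacks. These terms are independent. By (12) and (13), each has mean at least $\kappa\delta\sqrt M$ and second moment at most $2m$. Chebyshev's inequality gives

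$$\Pr(V'<3T/4)\le\frac{32}{\kappa^2\delta^2KB'}.$$

Call a step *late* if it reads beyond entry $m$ of a stack. Every block has at least $n'-Km$ late steps. Let $V''$ be the sum of $\sigma_{s_i}x_i(b)-\gamma$ over the first $n'-Km$ late steps of each block. For regular blocks, the Azuma–Hoeffding inequality gives

$$\Pr(V''<-T/4)\le\exp\Big(-\frac{T^2}{32\eta nB'}\Big)\le e^{-2\delta^2KB'}.$$

The likelihood ratio of sharpened to regular stacks has second moment at most $e^{\delta^2KB'}$. By Cauchy–Schwarz, the same event has probability at most $e^{-\delta^2KB'/2}$ for sharpened blocks.

When all blocks are balanced, $\sum_bV_b=V'+V''$. Hence $\sum_bV_b\ge T/2$ with probability at least $0.99$, and then $\sum_b\xi_b\ge\gamma T/2$. ∎

### C. Detecting sharpened blocks

The following inequality is due to Hadar et al. [11]. We include a proof with an unspecified constant.

**Lemma 6.** Let $(y_s,\sigma_s)$ be finitely many independent pairs of uniform signs with correlation $\delta\in[0,1/2]$. Let $\Pi$ be the transcript of a deterministic $c$-bit protocol between a party holding $y$ and a party holding $\sigma$. The Kullback–Leibler divergence of the law of $(\sigma,\Pi)$ from its law at $\delta=0$ is at most $C\delta^2c$.

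*Proof.* Let $A\times A'$ be the rectangle of inputs with transcript $\Pi$. The divergence equals $\mathbb E\log[\Pr(A\mid\sigma)/\Pr(A)]$. Also

$$I(y;\sigma)-I(y;\sigma\mid\Pi)=\mathbb E\log\frac{\Pr(A\mid\sigma)\Pr(A'\mid y)}{\Pr(\Pi)}.$$

This exceeds the divergence by $\mathbb E\log[\Pr(y\mid\Pi)/\Pr(y\mid A)]\ge0$, so it suffices to bound it.

Let $W_s=(\Pi,y_{<s},\sigma_{>s})$. By the rectangle property, the law of $(y_s,\sigma_s)$ given $W_s$ is proportional to

$$(1+\delta y_s\sigma_s)(1+\tau_sy_s)(1+\tau_s'\sigma_s)$$

for some $\tau_s,\tau_s'\in[-1,1]$. Denote the mutual information of this law by $I_\delta(\tau_s,\tau_s')$. The chain rule gives

$$I(y;\sigma)-I(y;\sigma\mid\Pi)\le\sum_s\mathbb E\big[I_\delta(0,0)-I_\delta(\tau_s,\tau_s')\big].$$

On $[-1/2,1/2]^3$, the function $I_\delta(\tau,\tau')$ is analytic, nonnegative, and zero at $\delta=0$. It is therefore $\delta^2$ times an analytic function. It is also even in the pair $(\tau,\tau')$. Hence

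$$I_\delta(0,0)-I_\delta(\tau,\tau')\le C\delta^2(\tau^2+\tau'^2).$$

For the remaining $(\tau,\tau')$, the same bound follows from $I_\delta(0,0)\le C\delta^2$.

Given $\sigma_s$, conditioning on $W_s$ changes the mean of $y_s$ by $\tau_s(1-\delta^2)/(1+\delta\sigma_s\tau_s)$, which has magnitude at least $|\tau_s|/2$. Pinsker's inequality and the independence of the pairs give

$$\sum_s\mathbb E\tau_s^2\le C\sum_sI(y_s;W_s\mid\sigma_s)\le CI(y;\Pi\mid\sigma)\le Cc.$$

The bound for $\tau_s'$ is symmetric. ∎

**Lemma 7.** Fix a set $\mathcal B$ of $B'$ blocks, and fix the kind of every other block. Consider the law of the coins and all transcripts of a $c$-bit protocol. Making the blocks of $\mathcal B$ all sharpened instead of all regular changes this law by at most $C\delta\sqrt{B'c}+N^{-7}$ in total variation.

*Proof.* Replace all stack entries beyond position $M$ by $+1$. In either experiment, this changes the input with probability at most $N^{-8}$.

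First let $\mathcal B=\{b\}$. Write (12) as

$$(p_{\sigma_s}-\mu)+\mu\,(1+\delta\sigma_sy).$$

Call $s$ *hidden* if its stack is drawn from the second component. The mass of that component depends on neither $\sigma_s$ nor $\delta$. To generate a hidden stack, draw one candidate from $\mu(\cdot\mid y=+1)$ and one from $\mu(\cdot\mid y=-1)$. Then select between them with a sign $y_s$ of mean $\delta\sigma_s$.

Condition on the following variables:

- the coins and the initial state of block $b$;
- the hidden set and the candidates;
- the signs $\sigma_s$ and the stacks of block $b$ at states that are not hidden;
- the auxiliary randomness that generates the other blocks from $\sigma$.

Their joint law does not depend on $\delta$, and they are independent of the hidden pairs $(y_s,\sigma_s)$. Link $b$ now carries a deterministic protocol between the holder of the hidden $y_s$ and the holder of the hidden $\sigma_s$. Its transcript and $\sigma$ determine all other transcripts. By Lemma 6, the divergence between the two laws of $\sigma$, the coins and all transcripts is at most $C\delta^2c$.

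Now let $\mathcal B$ be arbitrary. Given the coins, the inputs with specified transcripts form a product set. Given $\sigma$, the blocks are independent. The log-likelihood ratio of the transcripts is therefore a sum of one term for each $b\in\mathcal B$. When all of $\mathcal B$ is sharpened, the mean of term $b$ is exactly the divergence caused by making block $b$ alone regular. The total divergence is thus at most $C\delta^2cB'$, and Pinsker's inequality applies. ∎

### D. Redundancy vs. communication

We can now show that the excess terms of Theorem 1 are necessary.

**Theorem 2.** Assume (9) and $c\ge C\lambda$.

1. If $c\le K^{2/3}/C$, then $\rho_{1/4}(c)\ge BK/(C\sqrt c)$.
2. If $c\le K/C$, then $\rho_{1/4}(c)\ge K\sqrt{B/c}\,/C$.

*Proof.* Let $\mathcal E$ be the event of success. Take $B'=1$ for part 1 and $B'=B$ for part 2. Put

$$\delta=\frac{\delta_0}{\sqrt{B'c}},\qquad\Delta=\frac{\kappa\delta KB'}2,$$

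where $\delta_0$ is a small absolute constant.

Extend the protocol so that each PU finally sends $\min\{\ell_b,2N\}$. Each link then carries at most $2c$ bits. For small $\delta_0$, the distance in Lemma 7 is at most $0.01$. If the constant in the theorem is large, Lemma 5 applies, and $\Delta$ exceeds any required constant multiple of $\sqrt{KB'}+\lambda$. In part 1, it also exceeds any required constant multiple of $c$.

*Part 2.* Suppose all blocks are regular. By (10),

$$\Pr\big(\mathcal E,\ \ell<-\log P_\sigma(x)-\Delta/4\big)\le(2N+1)2^{-\Delta/4}\le0.01.$$

By (14), $\sum_b\xi_b\le\Delta/4$ with probability at least $0.99$. So $\ell\ge BH_0-\Delta/2$ with probability at least $0.73$.

When all blocks are sharpened, this event has probability at least $0.72$, by Lemma 7. It therefore intersects both $\mathcal E$ and the event of Lemma 5. On the intersection,

$$BH_0-\Delta/2\le\ell\le L(x)+\rho\le BH_0-\Delta+\rho.$$

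Thus $\rho\ge\Delta/2$.

*Part 1.* Sharpen each block independently with probability $1/2$. Put

$$X_b=\ell_b+\log P_\sigma(x(b))=\ell_b-H_0+\xi_b.$$

On $\mathcal E$ we have $\sum_bX_b\le\rho$. We show that each block contributes $\Omega(\Delta)$ on average.

Given that block $b$ is regular, (11) yields

$$\mathbb E\big[2^{-X_b}1_{\mathcal E}\big]\le2^c(2N+1).\tag{15}$$

As in part 2, (14) and (15) show that $\ell_b\ge H_0-\Delta/2$ with probability at least $0.73$. Given that block $b$ is sharpened, the same event has probability at least $0.72$. Intersecting it with $\mathcal E$ and with $\{\xi_b\ge\Delta\}$ leaves conditional probability at least $0.4$. Unconditionally, therefore,

$$\Pr(\mathcal E,\ X_b\ge\Delta/2)\ge0.2.$$

It remains to bound the negative part $Y=\max\{-X_b,0\}1_{\mathcal E}$. Sharpening block $b$ has divergence at most $2\delta^2K$ bits, by the $\chi^2$ bound on (12). Apply the variational inequality $\mathbb E_PY\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}2^Y$, with block $b$ regular under $P'$. By (15), for either kind of block,

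$$\mathbb EY\le2\delta^2K+c+2\lambda\le\Delta/20.$$

Hence $\mathbb E[X_b1_{\mathcal E}]\ge\Delta/10-\Delta/20$. Summing over $b$ gives $\rho\Pr(\mathcal E)\ge B\Delta/20$, and so $\rho\ge B\Delta/20$. ∎

Theorems 1 and 2 and Proposition 1 establish the three regimes stated in the introduction. They also locate the threshold for Rissanen's bound.

**Corollary 1.** Fix $\alpha,\beta,\zeta>0$ with $\alpha+\beta<1$. Let $K=N^{\alpha+o(1)}$, $B=N^{\beta+o(1)}$, $c=N^{\zeta+o(1)}$, and $1/N\le\epsilon\le1/4$. Put

$$\zeta^*=\min\big\{2\beta,\ \max\{2\alpha/3,\beta\},\ \alpha\big\}.$$

If $\zeta>\zeta^*$, then $\rho_\epsilon(c)=(1+o(1))R$. If $\zeta<\zeta^*$, then $\rho_\epsilon(c)\ge N^{\Omega(1)}R$.

*Proof.* If $\zeta>\zeta^*$, one of the cases of Theorem 1 applies with $r=o(K)$. Proposition 1 gives the matching lower bound, because $K\log D=o(R)$.

If $\zeta<\zeta^*$, then either $\zeta<\min\{2\beta,2\alpha/3\}$ or $\zeta<\min\{\beta,\alpha\}$. Part 1 or part 2 of Theorem 2, respectively, gives $\rho_\epsilon(c)\ge KN^{\Omega(1)}$. ∎

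## V. Conclusion

We have determined, up to polylogarithmic factors, how the worst case redundancy of almost lossless parallel context tree compression depends on the communication available to each unit. For error-free compression, the traffic of PTP-MDL is necessary up to a logarithmic factor when $B$ is polynomially large. With a small failure probability, a unit needs only to learn how long its output should be. The redundancy is then governed by the cost of estimating individual lengths below $c\approx K^{2/3}$, and by the cost of estimating their sum above it.

Three questions remain open. The first is whether a polynomial-time decoder can attain the same trade-off. The second concerns expected redundancy under a true tree source, which may behave differently because sharpened blocks are not drawn from one. The third is the trade-off when broadcasts from the CU are free, since our converse counts the bits that a unit receives as well as those that it sends.

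## References

[1] N. Krishnan and D. Baron, "A universal parallel two-pass MDL context tree compression algorithm," arXiv:1407.1514, 2014.

[2] P. Franaszek, J. Robinson, and J. Thomas, "Parallel compression with cooperative dictionary construction," in *Proc. Data Compression Conf.*, 1996.

[3] F. M. J. Willems, "Some challenges in source coding," in *Proc. 3rd ITG Conf. Source Channel Coding*, 2000.

[4] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, 1995.

[5] A. Beirami and F. Fekri, "On lossless universal compression of distributed identical sources," in *Proc. Int. Symp. Inf. Theory*, 2012.

[6] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[7] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

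[8] B. Bauwens and M. Zimand, "Universal almost optimal compression and Slepian–Wolf coding in probabilistic polynomial time," *J. ACM*, vol. 70, no. 2, 2023.

[9] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, no. 3, 2008.

[10] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," in *Proc. Winter Simulation Conf.*, 2015.

[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM Symp. Theory of Computing*, 2019.

[12] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[13] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. ACM Symp. Theory of Computing*, 2016.

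[14] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.
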